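# Trading a Fraction of One Degree of Freedom for Subpacketization in One-Shot D2D Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The packet type-based (PT) framework of Zhang, Caire, and Molisch's coauthor Ji reduces the subpacketization $F$ of rate-optimal device-to-device (D2D) coded caching, but its designs gain only a constant factor at a fixed memory ratio $\mu$. We study how much more is possible when an average of $\eta\in[0,1]$ of the $t=K\mu$ degrees of freedom (DoF) is given up. This raises the rate by $O(1/K)$, where $K$ is the number of users. We assume uncoded placement that is identical across files, one-shot XOR delivery, fixed rational $\mu$, and $K\to\infty$. For $\mu=1/q$ or $\mu=1-1/q$ with an integer $q\ge2$, we prove that the minimum subpacketization satisfies
$$\tfrac1K\ln F\to(1-\eta)h(\mu)+\tfrac{\eta}{q}\ln q,$$
where $h$ is the binary entropy. For all other $\mu$, we determine the saving in the exponent up to an absolute constant factor. We also treat schemes in which every packet is cached by exactly $t$ users, as in all PT designs. We find their exact exponent whenever $1+\eta(1-\mu)/\mu$ is an integer dividing $K$. For $\mu=1/q$ and $0<\eta<1$, every such scheme is exponentially suboptimal.

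## I. Introduction

### A. Background: D2D Coded Caching

In D2D coded caching [2], the server of the Maddah-Ali–Niesen (MAN) model [3] is absent during delivery. Each of $K$ users stores a fraction $\mu$ of a library of $N$ files, and the users serve one another by coded multicasts. For integer $t=K\mu$, the scheme of Ji, Caire, and Molisch (JCM) has rate and subpacketization
$$R_{\rm JCM}=\frac{K-t}{t},\qquad F_{\rm JCM}=t\binom Kt .$$
Every message serves $t$ receivers; this number is its DoF. The rate is optimal for uncoded placement and one-shot delivery when $N\ge K$ [4]. At fixed $\mu$, however, $F_{\rm JCM}=e^{Kh(\mu)+o(K)}$.

### B. Finite-Length Coded Caching

*1) Shared-link.* Yan et al. [5] introduced placement delivery arrays (PDAs). They showed that a regular PDA with the full MAN gain needs $\binom Kt$ packets. They also showed that losing one unit of gain permits an exponential reduction when $\mu\in\{1/q,1-1/q\}$. Further lower bounds for PDAs appear in [6], [7].

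*2) D2D.* Wang et al. [8] introduced D2D PDAs and found the minimum subpacketization at rate $R_{\rm JCM}$ for $t\in\{1,K-2,K-1\}$, and for $t=2$ with even $K$. The rate bound of [9] improves on $R\ge R_{\rm JCM}$ only when $F<K$.

The PT framework of Zhang, Caire, and Ji [1], extended to unequal packets in [10], retains the rate $R_{\rm JCM}$. It excludes some subfile types and splits the others less finely. Its designs save a constant factor at fixed $\mu$, and a factor of order $K$ when $K-t$ is a fixed even number and $K$ is even.

The hypercube scheme of Woolsey, Chen, and Ji [11] gives up one whole DoF. For $\mu=1/q$ it has rate $(K-t)/(t-1)$ and at most $(t-1)q^t$ packets.

### C. Main Idea of this Paper

The concluding section of [1] asks for lower bounds on subpacketization, and for the tradeoff that arises when its optimal DoF condition is relaxed. We address the range between the PT and hypercube designs, where the *average* DoF is about $t-\eta$ with $0<\eta<1$. We know of no earlier matching bounds in this range. Time-sharing does not lower the exponent, because it keeps all subfiles of both component schemes.

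**Question 1:** *How much subpacketization can be saved by giving up a fraction of one DoF?*

In the JCM, PT, and hypercube designs, every packet is cached by exactly $t$ users. This is forced at the optimal rate [8, Theorem 3].

**Question 2:** *Does this placement structure remain optimal once the DoF condition is relaxed?*

Our converse compares the set of users who cache a packet with the multicast group in which it is delivered. These sets differ in few elements on average. We hide a random part of each set and estimate the hidden users. A delivery with little DoF loss makes this estimation hard, and integrating the estimation loss gives a lower bound on $\ln F$.

The bound suggests mixing JCM-like and hypercube-like receivers *inside each message*. Our construction does so by letting the number of users who cache a packet fluctuate slightly.

Several ingredients come from earlier work.

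- The integral formula is an area theorem [12] for a thinning channel; see [13] for related identities.
- Revealing elements in random order is the basis of the entropy proofs of Kruskal–Katona inequalities in [14]. The quantity $\sum_i p_i\ln(1/p_i)$ appears as an entropy bound in [15].
- Our stability lemma is in the spirit of the perturbation argument of [16].
- The construction uses a form of stochastic covering [17], and the decomposition of D2D delivery into $K$ shared-link problems from [4].

### D. Summary of Contributions

All results concern one-shot schemes with uncoded placement identical across files, fixed rational $\mu$, and $\eta\in[0,1]$.

- We prove a lower bound on the subpacketization exponent for every $\mu$ and $\eta$.
- We construct schemes that attain it for $\mu\in\{1/q,1-1/q\}$. For every other $\mu$, they obtain at least $30\%$ of the saving that the bound allows.
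- We prove a second bound for schemes in which every packet is cached by exactly $t$ users. A design retaining one PT subfile type attains it at the integer points stated in the abstract. For $\mu=1/q$ and $0<\eta<1$, this bound answers Question 2 in the negative.

### E. Paper Organization

Section II gives the model, and Section III states the three theorems. Section IV develops the converse framework. Sections V–VII prove the theorems, and Section VIII concludes.

### F. Notation Convention

We write $[n]=\{1,\dots,n\}$ and $X^c=[K]\setminus X$. Logarithms and entropies are natural, and $0\ln(1/0)=0$. Define
$$h(\mu)=\mu\ln\frac1\mu+(1-\mu)\ln\frac1{1-\mu},\qquad \rho=\frac{1-\mu}{\mu},$$
$$\bar\mu=\min\{\mu,1-\mu\},\qquad c(\mu)=(1-\bar\mu)\ln\frac1{1-\bar\mu}.$$
Limits are taken along those $K$ for which $t=K\mu\ge2$ is an integer. Implicit constants may depend on parameters fixed before $K$.

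## II. Problem Statement

### A. One-Shot Schemes

We use the D2D PDA model of [8], with the memory constraint written as an inequality.

**Definition 1 (One-Shot Scheme).** Every file is split into $F$ equal packets. Packet $f$ of every file is cached by the users in a set $T_f\subseteq[K]$, called its *label*. Each user belongs to $T_f$ for at most $\mu F$ indices $f$.

A *request* is a pair $(f,k)$ with $k\notin T_f$. A *message* has a transmitter $j$, a nonempty receiver set $\mathcal R\not\ni j$, and a *multicast group* $S=\mathcal R\cup\{j\}$. For each $k\in\mathcal R$ it carries one request $(f_k,k)$, subject to
$$S\setminus\{k\}\subseteq T_{f_k}.\tag{1}$$
The transmitter sends the XOR, over $k\in\mathcal R$, of packet $f_k$ of the file demanded by $k$. Every request is carried by exactly one message. The rate $R$ is the number of messages divided by $F$.

**Definition 2 (Uniform Labels).** A scheme has *uniform labels* if $|T_f|=t$ for all $f$.

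### B. Fractional DoF Loss

For $\eta\in[0,1]$, let
$$R_\eta=(1-\eta)\frac{K-t}{t}+\eta\,\frac{K-t}{t-1}=\rho\Big(1+\frac{\eta}{t-1}\Big).\tag{2}$$
The corresponding average DoF is $(K-t)/R_\eta=t-\eta+O(1/t)$.

Let $F^*(K,\eta)$ be the least $F$ among one-shot schemes with $R\le R_\eta$. Let $F^*_{\rm u}(K,\eta)$ be the same minimum over schemes with uniform labels.

### C. A Quick Example

**Example 1.** Let $\mu=1/3$ with $K$ even, and arrange the users in pairs. Keep only the labels consisting of $t$ users from distinct pairs.

A packet with label $T$ is requested by $2t$ users. For $t$ of them, the user's pair does not meet $T$. Such a user $k$ is served in the group $T\cup\{k\}$, with DoF $t$. Each of the other $t$ users $k$ has its partner $a$ in $T$. It is served in $(T\setminus\{a\})\cup\{k\}$, with DoF $t-1$.

The rate is $2+1/(t-1)=R_{1/2}$. The subpacketization drops from $(27/4)^{K/3+o(K)}$ to $3^{K/2+o(K)}$. Theorem 3 shows that this exponent is optimal for uniform labels. Theorem 2 shows that the unrestricted optimum is $(9/2)^{K/3+o(K)}$. The three growth rates are about $1.89^K$, $1.73^K$, and $1.65^K$. ◊

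## III. Main Results

Fix a rational $\mu\in(0,1)$ and $\eta\in[0,1]$.

| | Theorem 1 | Theorem 2 | Theorem 3 |
|---|---|---|---|
| Labels | arbitrary | arbitrary | uniform |
| Result | converse | construction | converse and construction |
| Tight for | $1/\bar\mu\in\mathbb Z$, all $\eta$ | $1/\bar\mu\in\mathbb Z$, all $\eta$ | $1+\rho\eta$ an integer dividing $K$ |

**Theorem 1 (General Converse).**
$$\ln F^*(K,\eta)\ \ge\ K\big(h(\mu)-\eta\,c(\mu)\big)-O\big(\sqrt{K\ln K}\big).$$

The proof is in Section V. At $\eta=0$, the theorem says that no rate-optimal one-shot scheme, inside or outside the PT framework, improves the JCM exponent.

**Theorem 2 (Linear Reduction of the Exponent).** *Let $q=\lfloor1/\bar\mu\rfloor$ and $v=1-q\bar\mu$. Then*
$$\limsup_{K\to\infty}\frac{\ln F^*(K,\eta)}K\le h(\mu)-\eta\Big(c(\mu)-\frac vq\ln\frac1v\Big).\tag{3}$$
*In particular, if $\mu\in\{1/q,1-1/q\}$, then*
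$$\lim_{K\to\infty}\frac{\ln F^*(K,\eta)}K=(1-\eta)h(\mu)+\frac\eta q\ln q.\tag{4}$$

The proof is in Section VI. We note two implications.

1) *Geometric interpolation.* For $\mu=1/q$, the rate (2) is a weighted arithmetic mean of the JCM and hypercube rates. The optimal subpacketization is the corresponding geometric mean of their subpacketizations, up to a factor $e^{o(K)}$.

2) *All memory ratios.* Appendix C shows that $\frac vq\ln\frac1v\le0.7\,c(\mu)$. The best saving in the exponent therefore lies between $0.3\,\eta c(\mu)$ and $\eta c(\mu)$.

**Theorem 3 (Uniform Labels).** *Let $\theta=1+\rho\eta$. Then*
$$\liminf_{K\to\infty}\frac{\ln F^*_{\rm u}(K,\eta)}K\ \ge\ E_{\rm u}:=\mu\ln\frac1\mu+\frac{1-\theta\mu}{\theta}\ln\frac1{1-\theta\mu}.\tag{5}$$
*If $\theta$ is an integer dividing $K$, then*
$$F^*_{\rm u}(K,\eta)\le t(t-1)\binom{K/\theta}{t}\theta^t=e^{KE_{\rm u}+O(\ln K)}.\tag{6}$$
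*If $\mu=1/q$ and $0<\eta<1$, then $E_{\rm u}$ is strictly larger than the limit in (4).*

The proof is in Section VII. Subfile exclusion, further splitting, and transmitter selection all preserve uniform labels. Hence (5) limits every one-shot extension of the PT framework that relies on these mechanisms. For $\mu=1/q$ and $0<\eta<1$, any such extension needs exponentially more packets than the design of Theorem 2.

## IV. Estimation-Based Converse Framework

### A. A Random Request

Fix a scheme with $R\le R_\eta$, and draw a request $(f,k)$ uniformly. Let $T=T_f$. Let $\mathcal R$ and $S$ be the receiver set and multicast group of the message carrying this request. Put
$$g=|\mathcal R|,\qquad \ell=|T\setminus S|.$$
By (1), $|T|=g+\ell$. Thus $\ell$ counts the cached copies that play no part in this delivery.

**Lemma 1.**

*(a) Given $f$, the user $k$ is uniform on $T^c$. Given the message, $k$ is uniform on $\mathcal R$.*

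*(b) $\mathbb E\ell\le\eta':=\eta t/(t-1)$.*

*(c) $\mathbb E\big||T|-t\big|+\mathbb E|g-t|=O(\sqrt K)$.*

*Proof.* Part (a) is immediate. Let $m$ and $\kappa$ be the mean and variance of $|T_f|$ for a uniform index $f$. The memory constraint gives $m\le t$. There are $F(K-m)$ requests, so
$$\mathbb E\frac1g=\frac{R}{K-m}\le\frac1t\Big(1+\frac\eta{t-1}\Big).$$
Jensen's inequality gives $\mathbb Eg\ge t-\eta'$.

Index $f$ is drawn with probability proportional to $K-|T_f|$. Hence $\mathbb E|T|=m-\kappa/(K-m)$, and
$$0\le\mathbb E\ell\le\eta'-(t-m)-\frac{\kappa}{K-m}.$$
This proves (b), and also gives $t-m\le\eta'$ and $\kappa\le\eta'K$. The law of $f$ is at most $1/(1-\mu)$ times the uniform law. Thus $\mathbb E(|T|-t)^2=O(K)$, and (c) follows from $g=|T|-\ell$. ∎

### B. Estimating Hidden Users

Let $P$ be a probability law on subsets of $[K]$. For $\lambda\in(0,1)$, let $\Omega$ contain each user independently with probability $1-\lambda$. The set $\Omega$ is independent of all other randomness. We observe a set $X$ through $X\cap\Omega$, so each member is hidden with probability $\lambda$.

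For $A$ contained in some set in the support of $P$, define
$$Z_\lambda(A)=\sum_{X\supseteq A}P(X)\lambda^{|X|},\qquad \phi_i(A)=\frac{Z_\lambda(A\cup\{i\})}{Z_\lambda(A)}\quad(i\notin A),$$
and let $\phi_i(A)=0$ for $i\in A$. If $X\sim P$, Bayes' rule gives
$$\phi_i(A)=\Pr(i\in X\setminus A\mid X\cap\Omega=A).$$

For $X$ in the support and any user $i$, put
$$b_\lambda(X,i)=\mathbb E_\Omega\,\phi_i\big((X\setminus\{i\})\cap\Omega\big)\in[0,1],$$
$$e_\lambda(X)=\sum_{i\in X}b_\lambda(X,i),\qquad d_\lambda(X)=\frac1\lambda\sum_{i\notin X}b_\lambda(X,i).$$
Finally, let $\psi(b)=b-1-\ln b$. This function is convex and nonnegative. Minimizing over $b>0$ shows that
$$\psi(b)+rb\ge\ln(1+r)\qquad(r\ge0).\tag{7}$$

**Lemma 2 (Area Inequality).** *For every $X$ in the support of $P$,*
$$\ln\frac1{P(X)}\ge\int_0^1\Big[\sum_{i\in X}\psi\big(b_\lambda(X,i)\big)+d_\lambda(X)\Big]d\lambda .$$

*Proof.* See Appendix A. ∎

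### C. Comparing Labels with Multicast Groups

Let $(X_1,X_0)$ be either $(S,T)$ or $(T^c,S^c)$. In both cases,
$$X_1\setminus X_0=\{k\},\qquad |X_0\setminus X_1|=\ell.$$
From now on, $P$ is the average of the laws of $X_1$ and $X_0$. These two laws may have disjoint supports. The next lemma shows that their estimation losses are nevertheless close.

**Lemma 3.**

*(a) $b_\lambda(X_0,k)\ge\lambda^\ell\,b_\lambda(X_1,k)$.*

*(b) $\ln(1/P(X_1))\le\ln(KF)+Y$, where $Y\ge0$ and $\mathbb EY\le2$.*

*(c) We have*
$$\int_0^1\mathbb E\Big[|d_\lambda(X_1)-d_\lambda(X_0)|+|e_\lambda(X_1)-e_\lambda(X_0)|\Big]d\lambda=O\big(\sqrt{K\ln K}\big).$$

*Proof.* For (a), fix the request. With probability $\lambda^\ell$, the set $\Omega$ misses $X_0\setminus X_1$. This event is independent of $\Omega\cap X_1$. On it, $X_0\cap\Omega=(X_1\setminus\{k\})\cap\Omega$.

For (b), take $Y=1/(KF\,P(X_1))$ and use $\ln Y\le Y$. The set $X_1$ takes at most $KF$ values, and $P$ is at least half its law. Hence $\mathbb EY\le2$.

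Part (c) is proved in Appendix B. ∎

## V. Converse for Theorem 1

Take $(X_1,X_0)=(S,T)$. Lemma 2 and Lemma 3(b),(c) give
$$\ln F\ge\int_0^1\mathbb E\Big[\sum_{i\in S}\psi\big(b_\lambda(S,i)\big)+d_\lambda(T)\Big]d\lambda-O\big(\sqrt{K\ln K}\big).$$
By Lemma 1(a), the nonnegativity of $\psi$, and Lemma 3(a),
$$\mathbb E\sum_{i\in S}\psi\big(b_\lambda(S,i)\big)\ge\mathbb E\big[g\,\psi(b_\lambda(S,k))\big],\tag{8}$$
$$\mathbb E\,d_\lambda(T)=\frac1\lambda\mathbb E\big[(K-|T|)\,b_\lambda(T,k)\big]\ge\mathbb E\big[(K-|T|)\lambda^{\ell-1}b_\lambda(S,k)\big].\tag{9}$$

Let $\zeta=\min\{1,\ g/t,\ (K-|T|)/(K-t)\}$. By (7), the sum of the two right-hand sides is at least $t\,\mathbb E[\zeta\ln(1+\rho\lambda^{\ell-1})]$. Define
$$\Gamma_j=\mu\int_0^1\ln(1+\rho\lambda^{j-1})\,d\lambda,\qquad j=0,1,2,\dots$$
We have $0\le\Gamma_j\le\Gamma_0$, and Lemma 1(c) gives $\mathbb E(1-\zeta)=O(K^{-1/2})$. Therefore
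$$\ln F\ge K\,\mathbb E\Gamma_\ell-O\big(\sqrt{K\ln K}\big).$$

For $a>0$ and $b\ge0$,
$$\int_0^1\ln\Big(a+\frac b\lambda\Big)d\lambda=\frac{(a+b)\ln(a+b)-b\ln b}{a}.\tag{10}$$
Thus $\Gamma_0=h(\mu)$ and $\Gamma_1=\mu\ln(1/\mu)$. The sequence $\Gamma_j$ is convex, because $z\mapsto\ln(1+e^z)$ is convex. Since $\ell$ is an integer,
$$\Gamma_\ell\ge\Gamma_0-\ell(\Gamma_0-\Gamma_1)=h(\mu)-\ell(1-\mu)\ln\frac1{1-\mu}.$$
Lemma 1(b) now proves the theorem for $\mu\le1/2$.

For $\mu>1/2$, take $(X_1,X_0)=(T^c,S^c)$. Given $f$, the user $k$ is uniform on $X_1$. Given the message, it is uniform on $\mathcal R\subseteq X_0^c$. The inequalities in (8) and (9) therefore hold for this pair with $g$ and $K-|T|$ exchanged. The rest of the proof applies with $\mu$ replaced by $1-\mu$. ∎

## VI. Design for Theorem 2

For $\eta=0$, use the JCM scheme. Assume $\eta>0$. We first choose a distribution of labels on a block of users. We then combine many blocks into a shared-link scheme with real-valued subfile sizes. Finally, we round the sizes and convert the scheme to D2D.

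### A. Block Design

Fix $\beta\in(0,\eta)$ and a multiple $w$ of $q$. Choose an integer $u$ such that $\mu u$ is an integer, $\bar\mu u\ge w$, and $\beta+w/u<\eta$. Consider two laws on subsets of $[w]$.

- The law $p_{\rm J}$ is that of $\Sigma\cap[w]$, where $\Sigma$ is a uniform $\mu u$-subset of $[u]$.
- For $p_{\rm H}$, divide $[w]$ into groups of size $q$. Independently, each group contributes one uniform member with probability $q\bar\mu$, and no member with probability $v$. If $\mu>1/2$, take the complement in $[w]$.

Let $p=(1-\beta)p_{\rm J}+\beta p_{\rm H}$. Under both components, each user is present with probability $\mu$. The law $p$ is invariant under a transitive group of permutations of $[w]$.

Subadditivity gives $H(p_{\rm J})\le wh(\mu)$, and direct calculation gives $H(p_{\rm H})=w\big(\bar\mu\ln\frac1{\bar\mu}+\frac vq\ln\frac1v\big)$. Hence
$$\frac{H(p)}w\le h(\mu)-\beta\Big(c(\mu)-\frac vq\ln\frac1v\Big)+\frac{\ln2}w.\tag{11}$$

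Fix $k\in[w]$. Let $p^1$ and $p^0$ be the laws of the part in $[w]\setminus\{k\}$, conditioned on $k$ being present and absent, respectively. Call a pair $(\sigma,\tau)$ of subsets of $[w]\setminus\{k\}$ *admissible* if $\sigma\subseteq\tau$ and $|\tau\setminus\sigma|\le1$.

**Lemma 4 (Robust Coupling).** *There is a coupling of $\sigma\sim p^1$ and $\tau\sim p^0$ on admissible pairs with $\gamma:=\mathbb E|\tau|-\mathbb E|\sigma|<\eta$.*

*Moreover, there is $\epsilon>0$ with the following property. Multiply each of $p^1,p^0$ by a positive function whose maximum is at most $e^{\epsilon w}$ times its minimum, and renormalize. The resulting laws still have a coupling on admissible pairs.*

*Proof.* The two components have the same marginals, so conditioning on $k$ preserves the mixture weights. We may couple each component separately.

For $p_{\rm H}$, use the same outcome in all groups not containing $k$. If $\mu\le1/2$, the rest of the group of $k$ is empty in $\sigma$ and has at most one member in $\tau$. If $\mu>1/2$, it is full in $\tau$ and lacks at most one member in $\sigma$. The pair is admissible in both cases.

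For $p_{\rm J}$, draw $\Sigma$ conditioned on $k\in\Sigma$, and replace $k$ by a uniform element of $[u]\setminus\Sigma$. The result is uniform among the $\mu u$-sets avoiding $k$. The new element lies in $[w]$ with probability $(w-1)/(u-1)$. Hence $\gamma\le\beta+w/u<\eta$.

Because $\bar\mu u\ge w$, the coupling for $p_{\rm J}$ gives positive mass to every admissible pair. So does the mixture, since $\beta<1$. The bipartite graph of admissible pairs is connected; fix a spanning tree.

Any perturbation of the two marginals that preserves their totals is realized by a signed mass on this tree, found by removing leaves one at a time. Each entry is at most the $\ell_1$-norm of the perturbation in absolute value. For small $\epsilon$, adding this signed mass leaves the coupling nonnegative. ∎

Let $L_0$ and $L_1$ be independent variables distributed as $|\tau|$ and $|\sigma|+1$, respectively. By symmetry, their laws and $\epsilon$ can be taken independent of $k$. Note that
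$$\mathbb EL_1-\mathbb EL_0=1-\gamma.\tag{12}$$

### B. General Design

Take $n=\lceil(K-1)/w\rceil$ blocks, containing $K'=nw$ virtual users. Let $\Pi=p^{\otimes n}$.

We reweight $\Pi$ so that the total label size is concentrated. Put $\omega(s)=e^{-\epsilon|s-s_0|}$, where the real number $s_0$ is chosen below. For $T,Q\subseteq[K']$, define
$$x(T)=C\,\Pi(T)\,\mathbb E\,\omega(|T|+L_1),\qquad y(Q)=C\rho\,\Pi(Q)\,\mathbb E\,\omega(|Q|+L_0),$$
with $C$ chosen so that $\sum_Tx(T)=1$. Here $x(T)$ is the size of the subfile with label $T$, and $y(Q)$ is the amount multicast to the receiver set $Q$.

**Lemma 5 (Exact Balance).** *For every $k\in[K']$ there are numbers $\xi_k(Q,T)\ge0$, indexed by $Q\ni k$ and $T\not\ni k$, such that*
$$\sum_Q\xi_k(Q,T)=x(T),\qquad\sum_T\xi_k(Q,T)=y(Q).$$
*They vanish unless $Q\setminus\{k\}\subseteq T$. For each $T$, at most $w$ of them are nonzero.*

*Proof.* Fix the part $O$ of $T$ and $Q$ outside the block of $k$, and let $\pi$ be its probability under $\Pi$. Summing over subsets of that block which avoid $k$ gives
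$$\sum_\tau x(O\cup\tau)=C\pi(1-\mu)\,\mathbb E\,\omega(|O|+L_0+L_1)=\sum_\sigma y(O\cup\sigma\cup\{k\}),$$
because $\rho\mu=1-\mu$.

The function $\ln\omega$ is $\epsilon$-Lipschitz. After normalization, the two families of summands are therefore reweightings of $p^0$ and $p^1$ allowed by Lemma 4. Multiply the resulting coupling by the common total, and do this for every $O$. Each $\tau$ belongs to at most $w$ admissible pairs. ∎

### C. Rate and Memory Analysis

Let $R'=\sum_Qy(Q)$. Let $m_x$ and $m_y$ be the mean set sizes under $x$ and $y/R'$. Summing Lemma 5 over all indices gives
$$R'm_y=K'-m_x.\tag{13}$$

We use the local limit theorem [19, Ch. VII]. If $Y_n$ is a sum of $n$ i.i.d. integer variables with mean $a$, finite variance $\varsigma^2>0$, and maximal span one, then
$$\sup_s\Big|\varsigma\sqrt{2\pi n}\,\Pr(Y_n=s)-e^{-(s-na)^2/(2n\varsigma^2)}\Big|\to0.$$
The block size under $p$ takes every value in $\{0,\dots,w\}$, so the theorem applies. Hence $\sqrt n\,\Pi(|T|=s)$ is uniformly bounded. It also tends to a positive constant, uniformly for $|s-\mu K'|\le n^{1/4}$.

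Let $\bar s=\sum_{s\in\mathbb Z}s\,\omega(s)/\sum_{s\in\mathbb Z}\omega(s)$. Since $\omega$ decays exponentially, any choice $s_0=\mu K'+O(1)$ gives
$$C=O(\sqrt K),\qquad m_x=\bar s-\mathbb EL_1+o(1),\qquad m_y=\bar s-\mathbb EL_0+o(1).$$

Fix $\delta\in(0,\eta-\gamma)$. The function $\bar s-s_0$ is continuous and $1$-periodic in $s_0$. We can therefore choose $s_0=\mu K'+O(1)$ such that
$$m_x=\mu K'-(1-\mu)(1+\delta)+o(1).$$
By (12) and (13),
$$R'=\frac{(1-\mu)(K'+1+\delta)+o(1)}{\mu(K'+1+\delta)-\gamma-\delta+o(1)}=\rho\Big(1+\frac{\gamma+\delta+o(1)}t\Big).\tag{14}$$
By symmetry, every virtual user stores the fraction
$$\mu'=\frac{m_x}{K'}=\mu-\frac{(1-\mu)(1+\delta)+o(1)}K.\tag{15}$$

### D. Subpacketization Analysis

*File splitting and delivery.* Let $\Lambda=e^{n(H(p)+2)}$. Create $\lfloor\Lambda x(T)\rfloor$ packets with label $T$, and $\lfloor\Lambda y(Q)\rfloor$ messages for each $Q$.

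For every $k,Q,T$, assign $\lfloor\Lambda\xi_k(Q,T)\rfloor$ requests of user $k$ with label $T$ to messages for $Q$. A sum of floors is at most the floor of the sum. Hence this can be done so that each request is used at most once, and each message carries at most one request per user. Every receiver can decode, since $Q\setminus\{k\}\subseteq T$. Send all remaining requests uncoded.

For each $k$ and $T$, at most $\min\{\Lambda x(T),w\}$ requests remain. Put
$$\Theta=\sum_T\min\{\Lambda x(T),w\}.$$
At most $e^{n(H(p)+1)}$ sets have $\Pi(T)\ge e^{-n(H(p)+1)}$. By Hoeffding's inequality, the other sets have total $\Pi$-mass at most $e^{-c_1K}$ for some $c_1>0$. Since $x\le C\,\Pi$,
$$\Theta/\Lambda\le we^{-n}+Ce^{-c_1K},$$
which is exponentially small in $K$.

The number of packets lies between $\Lambda-\Theta$ and $\Lambda$. There are at most $\Lambda R'+K'\Theta$ messages, and each user stores at most $\Lambda\mu'$ packets. Rounding therefore increases (14) and (15) by exponentially small amounts at most.

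*Conversion to D2D.* As in [4], divide each file into $K$ equal parts. User $j$ stores all of part $j$ and acts as its server. The other users take the roles of $K-1$ virtual users. Discard the requests of unused virtual users, and discard empty messages.

The rate does not increase. Since $\gamma+\delta<\eta$, (14) is below $R_\eta$ for large $K$. Each user stores at most the fraction
$$\frac1K+\frac{K-1}K\mu'+o\Big(\frac1K\Big)=\mu-\frac{(1-\mu)\delta+o(1)}K,$$
which is below $\mu$ for large $K$.

Finally, $F\le K\Lambda$, so
$$\limsup_{K\to\infty}\frac{\ln F^*(K,\eta)}K\le\frac{H(p)+2}{w}.$$
Use (11), let $w\to\infty$, and then let $\beta\uparrow\eta$. This proves (3). When $v=0$, the bound equals that of Theorem 1, which gives (4). ∎

## VII. Design and Converse for Theorem 3

### A. General Design

Suppose that $\theta$ is an integer dividing $K$. Since $\eta\le1$, we have $\theta t\le K$. Divide the users into groups of size $\theta$, and call a set *transversal* if it meets every group at most once.

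Retain only the transversal $t$-sets as labels. In the terminology of [1], this keeps the single subfile type $(1,\dots,1,0,\dots,0)$. These families are also extremal in the colored Kruskal–Katona theorem [18]. Split each subfile into $t(t-1)$ packets. The memory constraint holds by symmetry.

There are two types of multicast groups.

1) *Transversal $(t+1)$-sets $S$.* User $k\in S$ needs the $t(t-1)$ packets with label $S\setminus\{k\}$. Every member sends $t-1$ messages to the other $t$ members.

2) *Transversal $t$-sets $S$.* User $k\in S$ needs the $(\theta-1)t(t-1)$ packets with labels $(S\setminus\{k\})\cup\{a\}$, where $a\ne k$ lies in the group of $k$. Every member sends $(\theta-1)t$ messages to the other $t-1$ members.

In both cases, each user hears exactly as many messages as it needs, and (1) holds. A request by $k$ for a packet with label $T$ is of the first type if $T$ misses the group of $k$. Otherwise it is of the second type. Therefore
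$$R=\frac{K-\theta t}{t}+\frac{(\theta-1)t}{t-1}=\rho+\frac{\theta-1}{t-1}=R_\eta .$$
Counting labels and applying Stirling's formula gives (6).

### B. Converse

With uniform labels, $\ell=t-g$ is determined by the message. This permits a stronger use of (7). We reweight the messages to remove the effect of any correlation between $\ell$ and the estimation loss.

Take $(X_1,X_0)=(S,T)$ and fix $\delta\in(0,1)$. All unmarked integrals in this subsection are over $\lambda\in[\delta,1]$. Define
$$r_\lambda=\rho\Big(\frac{1-\eta}\lambda+\eta\Big),\qquad G(X)=\frac1t\int\Big(\frac1\lambda-1\Big)e_\lambda(X)\,d\lambda,\qquad\chi(X)=\frac1{G(X)+\delta}.$$
Since $e_\lambda\le t+1$, we have $0\le G\le2/\delta$, and so $\delta/3\le\chi\le1/\delta$. Lemma 3(c) implies
$$\mathbb E|\chi(S)-\chi(T)|=o(1).\tag{16}$$

The integrand in Lemma 2 is nonnegative. Restricting it to $[\delta,1]$ and using (7) gives
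$$\ln\frac1{P(S)}\ge\int\Big[|S|\ln(1+r_\lambda)-r_\lambda e_\lambda(S)+d_\lambda(S)\Big]d\lambda.\tag{17}$$

We next bound the last term:
$$\begin{aligned}
\mathbb E\Big[\chi(S)\int d_\lambda(S)\,d\lambda\Big]
&\ge\mathbb E\Big[\chi(T)\int d_\lambda(T)\,d\lambda\Big]-o(K)\\
&\ge(K-t)\,\mathbb E\Big[\chi(T)\int\lambda^{\ell-1}b_\lambda(S,k)\,d\lambda\Big]-o(K)\\
&\ge(K-t)\,\mathbb E\Big[\chi(S)\int\lambda^{\ell-1}b_\lambda(S,k)\,d\lambda\Big]-o(K)\\
&\ge\rho\,\mathbb E\Big[\chi(S)\int\lambda^{\ell-1}e_\lambda(S)\,d\lambda\Big]-o(K).
\end{aligned}\tag{18}$$
The first step uses Lemma 3(c), (16), and $d_\lambda\le K/\delta$. The second uses Lemmas 1(a) and 3(a). The third uses (16). For the fourth, condition on the message. This fixes both $S$ and $\ell$, and the conditional mean of $b_\lambda(S,k)$ is at least $(e_\lambda(S)-1)/t$.

Bernoulli's inequality $\lambda^\ell\ge1-\ell(1-\lambda)$ gives
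$$\rho\lambda^{\ell-1}-r_\lambda\ge\rho(\eta-\ell)\Big(\frac1\lambda-1\Big).$$
Write $\chi=\chi(S)$ and $G=G(S)$. Multiply (17) by $\chi$ and take expectations. Using (18), Lemma 3(b), and $|S|=t+1-\ell$, we obtain
$$\mathbb E\chi\cdot\ln F\ge t\,\mathbb E\chi\int\ln(1+r_\lambda)\,d\lambda+\rho t\,\mathbb E\big[(\eta-\ell)\chi G\big]-o(K).$$

By the choice of the weight, $\chi G=1-\delta\chi$. Lemma 1(b) then gives
$$\mathbb E\big[(\eta-\ell)\chi G\big]=\eta-\mathbb E\ell-\delta\,\mathbb E[(\eta-\ell)\chi]\ge-\frac1{t-1}-\delta\,\mathbb E\chi.$$
Divide by $K\,\mathbb E\chi\ge K\delta/3$. Let $K\to\infty$, and then let $\delta\to0$. This yields
$$\liminf_{K\to\infty}\frac{\ln F^*_{\rm u}(K,\eta)}K\ge\mu\int_0^1\ln(1+r_\lambda)\,d\lambda .$$
The right-hand side equals $E_{\rm u}$, by (10) with $a=\theta$ and $b=(1-\theta\mu)/\mu$. This proves (5).

### C. Comparison with Theorem 2

We have
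$$1+r_\lambda=(1-\eta)(1+\rho/\lambda)+\eta(1+\rho).$$
For $0<\eta<1$, strict concavity of the logarithm gives
$$E_{\rm u}>(1-\eta)\Gamma_0+\eta\Gamma_1=(1-\eta)h(\mu)+\eta\mu\ln\frac1\mu.$$
For $\mu=1/q$, the right-hand side is the limit in (4). This completes the proof of Theorem 3. ∎

The gap has a direct interpretation. With uniform labels, all receivers of a message have the same value of $\ell$. In the design of Section VI, one message serves receivers with $\ell=0$ and $\ell=1$ together.

## VIII. Concluding Remarks

For one-shot D2D coded caching with identical uncoded placement, we determined the subpacketization exponent over the first unit of DoF loss when $\mu$ is $1/q$ or $1-1/q$. The exponent falls linearly from its JCM value. For $\mu=1/q$, attaining this line at an interior point requires labels of different sizes, which the PT framework does not use.

Several questions remain. Our bounds do not match for other memory ratios when $\eta>0$, and we have no matching uniform-label design for noninteger $\theta$. We have not treated losses $\eta>1$. The construction for Theorem 2 uses long blocks, so we claim no gain from it at small $K$. Finally, our converse has a subexponential error term and does not determine the best polynomial saving at exactly the JCM rate.

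## Appendix A: Proof of Lemma 2

Fix $X$ in the support of $P$. Write $A=X\cap\Omega$, and let
$$\Phi(\lambda)=\mathbb E_\Omega\ln Z_\lambda(A)-|X|\ln\lambda .$$
As $\lambda\to1$, we have $\Phi(\lambda)\to0$. As $\lambda\to0$, we have $\Phi(\lambda)\to\ln P(X)$. Indeed, $Z_\lambda(X)/\lambda^{|X|}\to P(X)$, the event $A\ne X$ has probability $O(\lambda)$, and $P(X)\lambda^{|X|}\le Z_\lambda(A)\le1$.

There are two contributions to the derivative of the expectation. For fixed $A$,
$$\lambda\,\partial_\lambda\ln Z_\lambda(A)=|A|+\sum_{i\notin A}\phi_i(A).$$
Differentiating the law of $\Omega$, one coordinate at a time, contributes
$$\sum_{i\in X}\mathbb E_\Omega\ln\frac1{\phi_i((X\setminus\{i\})\cap\Omega)}=\frac1\lambda\mathbb E_\Omega\sum_{i\in X\setminus A}\ln\frac1{\phi_i(A)}.$$
Integrating $\Phi'$ gives
$$\ln\frac1{P(X)}=\int_0^1\mathbb E_\Omega\Big[\sum_{i\in X\setminus A}\psi(\phi_i(A))+\sum_{i\notin X}\phi_i(A)\Big]\frac{d\lambda}\lambda.\tag{19}$$
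Each $i\in X$ is hidden with probability $\lambda$, independently of the other users. Jensen's inequality for $\psi$ now proves the lemma. ∎

We also record the average of (19) over $X\sim P$. Since $\phi\,\psi(\phi)+(1-\phi)\phi=\phi\ln(1/\phi)$,
$$H(X)=\int_0^1\mathbb E\sum_i\phi_i(A)\ln\frac1{\phi_i(A)}\,\frac{d\lambda}\lambda.\tag{20}$$

## Appendix B: Proof of Lemma 3(c)

Let $U$ be an independent fair bit, so that $X=X_U$ has law $P$. Put $A=X\cap\Omega$, and define the side information
$$V=(U,\ X_1\setminus X_0,\ X_0\setminus X_1).$$
Describe the last set by its size and its elements. Lemma 1(b) gives
$$H(V)\le\ln2+\ln K+\ln(K+1)+\mathbb E\ell\,\ln K=O(\ln K).$$

Write $\phi_i=\phi_i(A)$ and $\tilde\phi_i=\Pr(i\in X\setminus A\mid A,V)$. Apply (20) to $P$ and to each conditional law given $V$. Since $\mathbb E[\tilde\phi_i\mid A]=\phi_i$,
$$H(V)\ge H(X)-H(X\mid V)=\int_0^1\mathbb E\sum_i\Big[\tilde\phi_i\ln\frac{\tilde\phi_i}{\phi_i}-\tilde\phi_i+\phi_i\Big]\frac{d\lambda}\lambda.$$
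For nonnegative $a,b$, with $0/0=0$,
$$a\ln\frac ab-a+b\ge(\sqrt a-\sqrt b)^2\ge\frac{(a-b)^2}{2(a+b)}.$$
Also, $\mathbb E\sum_i(\phi_i+\tilde\phi_i)=2\lambda\,\mathbb E|X|\le2\lambda K$. The Cauchy–Schwarz inequality gives
$$\int_0^1\mathbb E\sum_i|\tilde\phi_i-\phi_i|\,\frac{d\lambda}\lambda\le2\sqrt{K\,H(V)}.\tag{21}$$

Now fix the request and $\Omega$, and compare the two values of $U$. Let $D=X_0\triangle X_1$. Given $V$, the only unknown part of $X$ is $X_0\cap X_1$. Neither its conditional law nor its observed part depends on $U$.

Thus $\tilde\phi_i$ does not depend on $U$ for $i\notin D$. For $i\in D$, we have $\tilde\phi_i=\mathbf 1\{i\in X\setminus\Omega\}$. It follows that $\sum_{i\notin X}\tilde\phi_i$ is the same for both values of $U$. It also follows that $\lambda^{-1}\mathbb E_\Omega\sum_{i\in X}\tilde\phi_i$ changes by at most $|D|=\ell+1$.

By their definitions,
$$d_\lambda(X)=\frac1\lambda\mathbb E_\Omega\sum_{i\notin X}\phi_i,\qquad e_\lambda(X)=\frac1\lambda\mathbb E_\Omega\sum_{i\in X}\phi_i .$$
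Replace $\phi_i$ by $\tilde\phi_i$ for each value of $U$, and use (21). The integral in Lemma 3(c) is at most $4\sqrt{K\,H(V)}+\mathbb E\ell+1=O(\sqrt{K\ln K})$. ∎

## Appendix C: The Gap for General Memory Ratios

We have $\bar\mu>1/(q+1)$ and $v<1/(q+1)\le1/3$. The function $z\ln(1/z)$ increases on $[0,1/3]$, and $c$ increases with $\bar\mu$ on $[0,1/2]$. Therefore
$$\frac{(v/q)\ln(1/v)}{c(\mu)}\le\frac{\ln(q+1)/q}{q\ln(1+1/q)}.$$
On the right, the numerator decreases with $q$ and the denominator increases. At $q=2$ the ratio is $\ln3/(4\ln\frac32)<0.7$. ∎
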